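\documentclass{article}
\usepackage{geometry, mathtools, amssymb, amsthm, appendix, hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\KK}{\mathcal K}
\newcommand{\EE}{\mathcal E}
\newcommand{\tT}{\mathrm T}
\newcommand{\D}{\mathrm D}
\renewcommand{\d}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\dv}{div}
\let\eps\varepsilon
\let\phi\varphi

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\allowdisplaybreaks

\title{Momentum Squares the Convergence Rate of Stein Variational Gradient Descent - Analysis of Mat\'ern Kernels for Sobolev target distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
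Stein variational gradient descent (SVGD) moves a set of particles towards a target distribution along a gradient flow of the Kullback-Leibler (KL) divergence.
Accelerated SVGD (ASVGD) adds Nesterov momentum to this flow.
Its rate has been computed for Gaussian targets and bilinear kernels, after linearization.
We prove acceleration in KL divergence for the nonlinear dynamics, in discrete time and with finitely many particles.
First, we rewrite the accelerated flow so that empirical measures solve it exactly.
The resulting algorithm neither estimates a score nor inverts a kernel matrix.
We then take the Mat\'ern kernel of order $s > d/2 + 2$ on the $d$-torus and an arbitrary potential in $H^\gamma$, $\gamma \ge 2s$.
After a tempering phase of bounded length, the $n$-th mean-field iterate has KL error $O(n^{-2\gamma/(s-1)})$.
No choice of damping, restarts or tempering improves this worst-case rate, and the worst-case error of SVGD is at least of order $n^{-\gamma/(s-1)}$.
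With $N$ particles, the computed transport map reaches KL error $O(N^{-2\gamma/(2\gamma+d)})$ in $o(N^{1/4})$ iterations.
This equals the minimax error for estimating the target from $N$ exact samples.
\end{abstract}

\section{Introduction}

Many tasks in Bayesian inference require samples from a density $\pi \propto e^{-f}$ of which only $\nabla f$ is available.
Stein variational gradient descent (SVGD) \cite{LW2016} approaches this problem with deterministic interacting particles.
It discretizes the gradient flow of the KL divergence in a kernelized transport geometry, the Stein geometry \cite{L2017,DNS2023}.
Most guarantees for SVGD concern time averages and the kernel Stein discrepancy, which is a weak notion of distance \cite{KSALG2020,BBG2025}.
For example, \cite{LGLN2026} reaches discrepancy $O(N^{-1/2})$ with $N$ particles by averaging $N^2$ iterates.
Exponential convergence in KL divergence is known for the flow with special kernels of Coulomb order \cite{CSW2024}.
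For Riesz-type kernels of order $s>1$ on the torus, Chizat, Colombo, Colombo and Fern\'andez-Real \cite{CCCF2026} proved the rate $t^{-\gamma/(s-1)}$ for the mean-field flow, started from an $H^\gamma$ density close to the target.
The long-time relation between the particles and the flow is studied in \cite{CS2025,BBK2026}.

In convex optimization, Nesterov's momentum \cite{N1983,SBC2016} squares the rate of gradient descent.
Wang and Li \cite{WL2022} carried the corresponding damped Hamiltonian flow over to probability densities, including the Stein geometry.
Their rates assume geodesic convexity.
Convexity is a natural hypothesis in the Wasserstein geometry \cite{M2026}, but it meets serious obstructions in the Stein geometry \cite{DNS2023}.
Stein and Li \cite{SL2025a,SL2025} turned the accelerated Stein flow into a score-free particle method, ASVGD, which outperforms SVGD in their experiments.
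They determined the optimal damping of the linearized flow for bilinear kernels and Gaussian targets.
In \cite[Sec.~7]{SL2025} they ask for guarantees beyond Gaussians, in continuous and discrete time, for densities and particles, and for the optimal damping without linearization.

In this paper, we answer these questions for Mat\'ern kernels on the torus.
We introduce a new discretization of the accelerated Stein flow and determine its worst-case KL rate over Sobolev balls of potentials, up to constants.
The balls have arbitrary radius, so the targets may be multimodal.
With a tempered start, KL error $\eps$ takes
\begin{equation*}
    \Theta\big(\eps^{-\frac{s-1}{2\gamma}}\big) \text{ iterations of ASVGD}
    \qquad\text{and}\qquad
    \Omega\big(\eps^{-\frac{s-1}{\gamma}}\big) \text{ iterations of SVGD.}
\end{equation*}
The upper bound concerns the last iterate and needs only $O(\eps^{-1-d/(2\gamma)})$ particles.
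To our knowledge, this is the first accelerated KL rate in the Stein geometry for a kernel of infinite rank, and no comparable finite-particle bound has been published for SVGD.

The closest earlier work is \cite{CCCF2026}, which covers a wider range of $s$ and $\gamma$ for the non-accelerated flow.
From it and from \cite{CCCF2026b} we take the strategy of bounding a high Sobolev norm and converting this bound into decay by interpolation.
Our Lyapunov function has the cross term familiar from \cite{SBC2016}.
That momentum squares polynomial rates is classical for linear ill-posed problems \cite{H1991,N2017}; see \cite{HR2018} for nonlinear problems with a locally convex residual.
Tempering was combined with SVGD in \cite{DF2021}.

\paragraph{Outline}
Section~\ref{sec:flow} recalls the accelerated Stein flow and derives the particle algorithm.
Section~\ref{sec:results} states the convergence theorems and the matching lower bounds.
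Section~\ref{sec:conclusion} discusses their limits.
All proofs are in the appendices.

\paragraph{Notation}
The torus $\Omega \coloneqq \R^d/(2\pi\Z)^d$ carries the Lebesgue measure of total mass one, so the uniform density is $1$.
We set $\Lambda \coloneqq (1-\Delta)^{1/2}$.
The norm of $H^a$ is $\|\phi\|_a \coloneqq \|\Lambda^a\phi\|_{L^2}$, with inner product $\langle\cdot,\cdot\rangle_a$, for scalar and vector fields alike.
The subscript $\pi$ refers to $L^2(\pi)$.
The Jacobian of $F$ is $\D F$.
A diffeomorphism $F$ acts on a density or measure $\mu$, and on a vector-valued momentum $m$, by
\begin{equation*}
    \langle F_\#\mu,\phi\rangle \coloneqq \langle\mu,\phi\circ F\rangle,
    \qquad
    \langle F_*m,u\rangle \coloneqq \langle m,(\D F)^{-1}(u\circ F)\rangle .
\end{equation*}
We fix real numbers
\begin{equation}\label{eq:parameters}
    s>\frac d2+2,\qquad \gamma\ge 2s,\qquad r>\frac{2\gamma}{s-1},\qquad R>0,
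\end{equation}
and all potentials satisfy $\|f\|_\gamma\le R$.
Unless stated otherwise, the constants $c, C>0$ and those hidden in $\lesssim$ and $O(\cdot)$ depend only on $(d,s,\gamma,r,R)$.

\section{Accelerated Stein Gradient Flow}\label{sec:flow}

The periodic Mat\'ern kernel of order $s$ is
\begin{equation*}
    K(x,y)\coloneqq\sum_{\xi\in\Z^d}(1+|\xi|^2)^{-s}e^{i\xi\cdot(x-y)} .
\end{equation*}
By \eqref{eq:parameters}, it is of class $C^4$.
Its integral operator is $\KK\coloneqq\Lambda^{-2s}$, and its reproducing kernel Hilbert space is $H^s\subset C^2$.
The SVGD direction
\begin{equation*}
    g(\mu)\coloneqq-\KK(\nabla\mu+\mu\nabla f)=\int_\Omega\big(\nabla_2K(\cdot,y)-K(\cdot,y)\nabla f(y)\big)\d\mu(y)
\end{equation*}
is linear in $\mu$.
The accelerated Stein flow of $\KL(\cdot\mid\pi)$ with continuous damping $\alpha_t$, started at rest at time $t_0$, is \cite{WL2022,SL2025}
\begin{equation}\label{eq:flow}
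    \begin{cases}
        \partial_t\rho_t+\dv(\rho_tv_t)=0,\qquad v_t=\KK(\rho_t\nabla\Phi_t),\\
        \partial_t\Phi_t+\alpha_t\Phi_t+v_t\cdot\nabla\Phi_t+\log(\rho_t/\pi)=0,\qquad \Phi_{t_0}=0 .
    \end{cases}
\end{equation}
We call a solution \emph{classical} if $\log\rho$ and $\Phi$ are $C^1$ and have continuous second derivatives in space.

\subsection{An inversion-free particle algorithm}

The field $\nabla\Phi_t$ contains the score of $\rho_t$, so it has no meaning for an empirical measure.
In \cite[Alg.~1]{SL2025}, its values are recovered from the particle velocities by solving a regularized $N\times N$ kernel system in every step.
We observe that the singular part of $\Phi_t$ is an explicit multiple of $\log\rho_t$ and can be removed.

\begin{lemma}[Score-free form of the flow]\label{lemma:lagrangian}
    Let $\mu_0$ be a positive $C^2$ probability density.
    Classical solutions of \eqref{eq:flow} starting at $\mu_0$ correspond one-to-one to solutions of
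    \begin{equation}\label{eq:lagrangian}
        \begin{cases}
            \dot X_t=v_t(X_t),\qquad
            \displaystyle v_t=\int_\Omega\big(K(\cdot,X_t)P_t+\theta_t\nabla_2K(\cdot,X_t)\big)\d\mu_0,\\
            \dot P_t=-\alpha_tP_t-\D v_t(X_t)^\tT P_t-\theta_t\nabla\dv v_t(X_t)-\nabla f(X_t),\\
            \dot\theta_t=1-\alpha_t\theta_t,
        \end{cases}
    \end{equation}
    starting at $(\id,0,0)$, where $X_t$ and $P_t$ are continuous maps on $\Omega$ and $\theta_t\in\R$.
    The correspondence is $\rho_t=(X_t)_\#\mu_0$ and $P_t=\nabla(\Phi_t+\theta_t\log\rho_t)\circ X_t$.
\end{lemma}
\begin{proof}
    See Appendix~\ref{proof:algorithm}.
\end{proof}

The system \eqref{eq:lagrangian} makes sense for every probability measure $\mu_0$.
For an empirical measure, it is a closed system of $N$ particles.
We discretize time by a St\"ormer-Verlet step followed by damping, as is customary for conformal Hamiltonian systems \cite{MP2001}.
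Given a step size $\tau>0$, factors $\beta_n\in[0,1]$, a measure $\mu_0$ and $w_0=0$, let
\begin{equation}\label{eq:scheme}
    \begin{cases}
        v_n=w_n+\frac\tau2g(\mu_n),\qquad F_n=\id+\tau v_n,&\text{(kick)}\\
        \mu_{n+1}=(F_n)_\#\mu_n,\qquad v_n'=\KK(F_n)_*\KK^{-1}v_n,&\text{(drift)}\\
        w_{n+1}=\beta_n\big(v_n'+\frac\tau2g(\mu_{n+1})\big).&\text{(kick and damping)}
    \end{cases}
\end{equation}
For $\beta_n\equiv0$, this is SVGD with step size $\tau^2/2$.
If $\mu_0$ is a density, we write $\rho_n$ for $\mu_n$ and speak of a \emph{mean-field run}.

\begin{lemma}[Particle update equations]\label{lemma:particles}
    If $\mu_0=\frac1N\sum_{i}\delta_{X_i}$, then \eqref{eq:scheme} coincides with Algorithm~\ref{algo} as long as the maps $F_n$ are diffeomorphisms.
\end{lemma}
\begin{proof}
    See Appendix~\ref{proof:algorithm}.
\end{proof}

\begin{algo}[Inversion-free ASVGD]\label{algo}
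    Start with $P_1=\dots=P_N=0$ and $\theta=0$. For $n=0,1,\dots$, do the following for all $i$.
    \begin{description}
        \item[Step 1.] $P_i\gets P_i-\frac\tau2\nabla f(X_i)$. Also update $\theta\gets\theta+\frac\tau2$ once.
        \item[Step 2.] Form $F_n\coloneqq\id+\frac\tau N\sum_{j}\big(K(\cdot,X_j)P_j+\theta\nabla_2K(\cdot,X_j)\big)$.
        \item[Step 3.] $P_i\gets\D F_n(X_i)^{-\tT}\big(P_i-\theta\,\nabla\log\det\D F_n(X_i)\big)$, then $X_i\gets F_n(X_i)$.
        \item[Step 4.] Repeat Step 1, then multiply all $P_i$ and $\theta$ by $\beta_n$.
    \end{description}
\end{algo}

\begin{remark}[Cost]
    As in SVGD, an iteration needs $N$ new gradients of $f$ and $O(N^2)$ evaluations of kernel derivatives, here up to order three.
    Only $d\times d$ matrices are inverted, and no Wasserstein regularization is needed.
    Particles that carry derivatives of the kernel are known from image registration \cite{SNDP2013}.
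\end{remark}

\section{Non-accelerated and Accelerated SVGD with Mat\'ern Kernel on Sobolev Targets}\label{sec:results}

We use Nesterov's damping with a shifted clock,
\begin{equation}\label{eq:damping}
    t_n\coloneqq t_0+n\tau,\qquad \alpha_n\coloneqq r/t_n,\qquad \beta_n\coloneqq1-\tau\alpha_n ,
\end{equation}
and begin with mean-field runs that start near the target.

\begin{theorem}[Accelerated rate from a warm start]\label{thm:local}
    There are constants $\tau_0,\eps_*\in(0,1)$ and $t_0\ge r$ with the following property.
    Let $\tau\le\tau_0$, and let $\rho_0\in H^\gamma$ be a probability density with $\|\rho_0/\pi-1\|_{\gamma-1/4}\le\eps_*$.
    Then all maps $F_n$ in \eqref{eq:scheme}, \eqref{eq:damping} are diffeomorphisms, and
    \begin{equation}\label{eq:local}
        \|\rho_n/\pi-1\|_a+\|w_n\|_{s+a}\le C\,t_n^{-\frac{\gamma-a}{s-1}}\quad(0\le a\le\gamma),
        \qquad
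        \KL(\rho_n\mid\pi)\le C\,t_n^{-\frac{2\gamma}{s-1}} .
    \end{equation}
    Here $C$ also depends on an upper bound for $\|\rho_0/\pi-1\|_\gamma$.
    Moreover, the flow \eqref{eq:flow} with $\alpha_t=r/t$ has a unique global classical solution starting at $\rho_0$, and $(\rho_t,v_t)$ satisfies the same bounds.
\end{theorem}
\begin{proof}
    See Appendix~\ref{proof:local}.
\end{proof}

Unlike for SVGD, the $H^\gamma$ estimate has no dissipative term that could absorb errors.
The proof relies instead on a cancellation between density and momentum at top order.
It also transports $\log\pi$ backwards from the final step, so that $f$ needs no more than $\gamma$ derivatives.

To dispense with the warm start, we use a \emph{tempered run} with $J$ stages.
Stage $j$ applies \eqref{eq:scheme}, \eqref{eq:damping} to the potential $\frac jJf$.
It starts from the output of the previous stage, with zero momentum and the clock reset to $t_0$.
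Stage $j<J$ has $\lceil t^{(j)}/\tau\rceil$ steps.
We write $T_n$ for the composition of all maps $F$ applied during these stages and the first $n$ steps of stage $J$.
One samples from $(T_n)_\#1$ by applying $T_n$ to fresh uniform points, without further access to $f$.
The next theorem is our main result.

\begin{theorem}[Accelerated rate from the uniform distribution]\label{thm:main}
    There are constants $J$ and $t^{(1)},\dots,t^{(J-1)}$ such that the following holds for all $\tau\le\tau_0$ and all $f$ with $\|f\|_\gamma\le R$.
    \begin{enumerate}
        \item The tempered mean-field run starting at $1$ satisfies $\KL\big((T_n)_\#1\mid\pi\big)\le C\,t_n^{-\frac{2\gamma}{s-1}}$ for all $n$.
        \item Start the tempered run from $N$ independent uniform particles.
        Let $\eta\in(0,1)$ and $t_n^{4+d/(s-1)}\le c\,\eta N$.
        With probability at least $1-\eta$, all maps composing $T_n$ are diffeomorphisms and
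        \begin{equation}\label{eq:main}
            \KL\big((T_n)_\#1\mid\pi\big)\le C\Big(t_n^{-\frac{2\gamma}{s-1}}+\frac{1}{\eta N}\,t_n^{\frac d{s-1}}\Big).
        \end{equation}
    \end{enumerate}
\end{theorem}
\begin{proof}
    See Appendix~\ref{proof:main}.
\end{proof}

\begin{remark}[When to stop]
    Fix $\tau$ and $\eta$.
    The two terms in \eqref{eq:main} balance at $n\asymp N^{\frac{s-1}{2\gamma+d}}=o(N^{1/4})$.
    This choice is admissible for large $N$ because $\gamma\ge2s$.
    It gives KL error $O(N^{-\frac{2\gamma}{2\gamma+d}})$, which is the minimax rate for estimating $\pi$ from $N$ independent samples of $\pi$ itself \cite{YB1999}.
    We mention this as a benchmark. It is not a lower bound for methods that query $\nabla f$.
\end{remark}

\subsection{Optimality of the damping}

The next theorem shows that \eqref{eq:damping} is optimal up to constants and that SVGD needs the square of the number of iterations.

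\begin{theorem}[Lower bounds]\label{thm:lower}
    Consider mean-field runs of \eqref{eq:scheme} starting at $1$, with $\tau\le\tau_0$.
    Allow arbitrary $\beta_n\in[0,1]$, and allow each kick to use a potential $\lambda f$ with its own $\lambda\in[0,1]$.
    These choices may depend on $f$. Let $t\ge1$.
    \begin{enumerate}
        \item There is an $f$ with $\|f\|_\gamma\le R$ such that every such run satisfies $\KL(\rho_n\mid\pi)\ge c\,t^{-\frac{2\gamma}{s-1}}$ whenever $n\tau\le t$.
        \item There is an $f$ with $\|f\|_\gamma\le R$ such that every such run with $\beta_n\equiv0$ satisfies $\KL(\rho_n\mid\pi)\ge c\,t^{-\frac{\gamma}{s-1}}$ whenever $n\tau^2\le t$.
    \end{enumerate}
\end{theorem}
\begin{proof}
    See Appendix~\ref{proof:lower}.
\end{proof}

A restart is the choice $\beta_n=0$, so every adaptive rule that restarts all particles together is covered.

\begin{remark}[The damping constant]
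    The condition on $r$ in \eqref{eq:parameters} involves the target only through its smoothness.
    This is a nonlinear counterpart of the covariance-independent damping in \cite[Thm.~5.2]{SL2025}, although our $\tau_0$ and $t_0$ depend on $R$.
    The threshold is already forced by the linearized flow.
    Its modes solve $\ddot x+\frac rt\dot x+\lambda x=0$, so their energy decays like $t^{-r}$.
\end{remark}

\section{Conclusion and future directions}\label{sec:conclusion}

We gave an inversion-free particle discretization of the accelerated Stein flow.
For Mat\'ern kernels, it reaches a given KL error in the square root of the worst-case number of SVGD iterations, and no other damping does better.

Our results concern Algorithm~\ref{algo}, not the regularized discretization and particle-wise restarts of \cite{SL2025}, and we have not compared the two numerically.
We did not track the dependence of the constants and the tempering schedule on $R$ and $d$.
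Our proofs do not decide whether tempering is necessary.
They also leave open the case of $\R^d$ and that of the Gaussian kernel, for which the transport estimates below are not available.

\begin{appendices}

\section{Well-known estimates and auxiliary lemmas}

We freely use Sobolev interpolation and two standard facts for $b>d/2$, see e.g.\ \cite[Ch.~2]{BCD2011}.
First, $\|\phi\psi\|_a\lesssim\|\phi\|_b\|\psi\|_a$ for $|a|\le b$.
Second, composition from the left with a smooth function on $\R$ preserves bounded subsets of $H^b$.
In particular, $\|\pi^{\pm1}\|_\gamma+\|\log\pi\|_\gamma\lesssim1$.
The next two lemmas are standard as well, but we need them with the stated ranges of exponents.

\begin{lemma}[Commutator]\label{lemma:commutator}
    For $\bar a\in[s,\gamma]$ and $0\le a\le\bar a$, we have $\|\Lambda^a(u\psi)-u\Lambda^a\psi\|_0\lesssim\|u\|_{\bar a}\|\psi\|_{a-1}$.
\end{lemma}
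\begin{proof}
    Write $\langle\xi\rangle\coloneqq(1+|\xi|^2)^{1/2}$.
    Treating $|\zeta|\le|\xi|/2$ and $|\zeta|>|\xi|/2$ separately gives
    \begin{equation*}
        |\langle\xi+\zeta\rangle^a-\langle\xi\rangle^a|\lesssim\langle\zeta\rangle\langle\xi\rangle^{a-1}+\langle\zeta\rangle^{\bar a}\langle\xi\rangle^{a-\bar a}.
    \end{equation*}
    Apply Young's convolution inequality to the Fourier coefficients, and use $\langle\cdot\rangle^{1-\bar a}\in\ell^2(\Z^d)$.
\end{proof}

\begin{lemma}[Transport]\label{lemma:transport}
    Let $\bar a\in[s,\gamma]$ and $F=\id+u$ with $\|u\|_{\bar a}\le c$. Then $F$ is a $C^2$ diffeomorphism.
    \begin{enumerate}
        \item For $0\le a\le\bar a$,
        \begin{equation*}
            \|\Lambda^a(\phi\circ F^{\pm1})\|_\pi\le(1+C\|u\|_{\bar a})\|\Lambda^a\phi\|_\pi,
            \qquad
            \|\phi\circ F^{\pm1}-\phi\|_a\lesssim\|u\|_{\bar a}\|\phi\|_{a+1}.
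        \end{equation*}
        \item For $\mathcal T\in\{F_\#,F_*\}$,
        \begin{align*}
            \|\mathcal T\phi\|_a&\le(1+C\|u\|_{\bar a})\|\phi\|_a &&\text{if } |a|\le\bar a-1,\\
            \|\mathcal T\phi-\phi\|_a&\lesssim\|u\|_{\bar a}\|\phi\|_{a+1} &&\text{if } -\bar a\le a\le\bar a-1.
        \end{align*}
    \end{enumerate}
\end{lemma}
\begin{proof}
    By approximation, we may take $u$ and $\phi$ smooth. Note that $\pi=1$ is an allowed weight.

    1. Let $F^\lambda\coloneqq\id+\lambda u$ and $\phi^\lambda\coloneqq\phi\circ(F^\lambda)^{-1}$, and define $u^\lambda$ likewise.
    Then $\partial_\lambda\phi^\lambda+u^\lambda\cdot\nabla\phi^\lambda=0$.
    Lemma~\ref{lemma:commutator} and an integration by parts give
    $\big|\frac{\d}{\d\lambda}\|\Lambda^a\phi^\lambda\|_\pi^2\big|\lesssim\|u^\lambda\|_{\bar a}\|\Lambda^a\phi^\lambda\|_\pi^2$.
    The case $\phi=u$, $a=\bar a$ shows $\|u^\lambda\|_{\bar a}\lesssim\|u\|_{\bar a}$.
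    In particular, $F^{-1}=\id-u^1$ is a map of the same kind as $F$.
    Gr\"onwall's lemma gives the first bound.
    The second follows from $\phi\circ F-\phi=\int_0^1u\cdot(\nabla\phi)\circ F^\lambda\d\lambda$.

    2. Both operators have the form $\phi\mapsto B\,(\phi\circ F^{\pm1})$ with $\|B-I\|_{\bar a-1}\lesssim\|u\|_{\bar a}$, and this class is closed under $L^2$ adjoints.
    For $a\ge0$, the bounds follow from part 1 and the product estimate.
    Duality gives the first bound for $a<0$ and the second for $a\le-1$.
    Interpolation covers $-1<a<0$.
\end{proof}

Lastly, let $F^\lambda\coloneqq(1-\lambda)F+\lambda\hat F$ for two such maps.
Differentiating $\int\phi(F^\lambda)\rho\d x$ in $\lambda$ shows
\begin{equation}\label{eq:homotopy}
    \hat F_\#\rho-F_\#\rho+\dv\big(\rho(\hat F-F)\big)=-\int_0^1\dv\Big((F^\lambda_\#-I)\big(\rho(\hat F-F)\big)\Big)\d\lambda,
\end{equation}
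where $F^\lambda_\#$ acts on each component.

\section{Proofs and calculations}

\subsection{Proofs of Lemmas \ref{lemma:lagrangian} and \ref{lemma:particles}}\label{proof:algorithm}

\begin{proof}[Proof of Lemma \ref{lemma:lagrangian}]
    Let $\Psi\coloneqq\Phi+\theta\log\rho$.
    The continuity equation reads $(\partial_t+v\cdot\nabla)\log\rho=-\dv v$.
    Together with $\dot\theta=1-\alpha\theta$, it makes the equation for $\Phi$ equivalent to
    \begin{equation}\label{eq:Psi}
        (\partial_t+v\cdot\nabla)\Psi=-\alpha\Psi+\log\pi-\theta\dv v,\qquad\Psi_{t_0}=0.
    \end{equation}
    Let $X$ be the flow of $v$.
    The gradient of \eqref{eq:Psi}, evaluated along $X$, is the equation for $P=\nabla\Psi\circ X$.
    The identity $\rho\nabla\Phi=\rho\nabla\Psi-\theta\nabla\rho$ and an integration by parts give the formula for $v$.

    Conversely, given a solution of \eqref{eq:lagrangian}, the field $v_t$ is $C^3$ because $K$ is $C^4$.
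    Set $\rho_t\coloneqq(X_t)_\#\mu_0$ and solve \eqref{eq:Psi} along characteristics.
    Both $\rho$ and $\Psi$ are $C^2$ in space.
    Now $P$ and $\nabla\Psi\circ X$ solve the same linear ODE, so they agree.
    Hence $(\rho,\Psi-\theta\log\rho)$ solves \eqref{eq:flow}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:particles}]
    We show that every velocity in \eqref{eq:scheme} equals $\KK m$, where
    \begin{equation*}
        \langle m,u\rangle=\frac1N\sum_{i}\big(P_i\cdot u(X_i)+\theta\dv u(X_i)\big)
    \end{equation*}
    for the current variables of the algorithm.
    The kicks and the damping preserve this form and give Steps 1 and 4.
    For the drift, insert $U\coloneqq(\D F)^{-1}(u\circ F)$ in place of $u$.
    Piola's identity gives $\dv U=(\dv u)\circ F-U\cdot\nabla\log\det\D F$, which yields Step 3.
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}\label{proof:local}

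Set $\sigma_n\coloneqq\rho_n/\pi-1$ and $z_n\coloneqq(\sigma_n,w_n)$, and let $\|(\sigma,w)\|_{(a)}^2\coloneqq\|\sigma\|_a^2+\|w\|_{s+a}^2$.
The Stein operator $S\colon H^s\to L^2(\pi)$ and its adjoint are
\begin{equation*}
    Sv\coloneqq\pi^{-1}\dv(\pi v),\qquad S^*\phi=-\KK(\pi\nabla\phi).
\end{equation*}
Thus $g(\rho_n)=S^*\sigma_n$ exactly. The product estimate gives
\begin{equation}\label{eq:S}
    \|Sv\|_{s-1}\lesssim\|v\|_s,\qquad\|S^*\phi\|_{s+a}\lesssim\|\phi\|_{a+1-s}\quad(0\le a\le\gamma+1).
\end{equation}
In particular, $\|v_n\|_{s+a}\lesssim\|z_n\|_{(a)}$ for $0\le a\le\gamma$.
We use the quadratic forms
\begin{equation*}
    \EE(\sigma,w)\coloneqq\|\sigma\|_\pi^2+\|w\|_s^2-\tfrac{\tau^2}4\|S^*\sigma\|_s^2,
    \qquad
    Q(\sigma,v)\coloneqq\|\sigma\|_\pi^2+\|v\|_s^2-\tau\langle\sigma,Sv\rangle_\pi .
\end{equation*}
For small $\tau_0$, both are equivalent to $\|\cdot\|_{(0)}^2$.
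Damping does not increase $\EE$, and expanding the squares shows
\begin{equation}\label{eq:verlet}
    \EE\big(\sigma,v-\tfrac\tau2S^*\sigma\big)=Q(\sigma,v),
    \qquad
    \EE\big(\sigma,v+\tfrac\tau2S^*\sigma\big)=Q(\sigma+\tau Sv,v).
\end{equation}

Let $\gamma_0\coloneqq\gamma-\frac14$ and $\kappa\in\{\gamma_0,\gamma\}$.
The next two lemmas assume that, for some $A\ge1$ and $\bar n\ge1$,
\begin{equation}\label{eq:H}
    \|z_n\|_{(a)}\le A\,t_n^{-\frac{\gamma_0-a}{s-1}}\qquad(0\le a\le\gamma_0,\ 0\le n<\bar n).
\end{equation}
They also assume that $t_0$ exceeds a threshold depending on $A$.
All other constants, including $\tau_0$, are independent of $A$, $\bar n$ and $t_0$.

\begin{lemma}[Propagation of regularity]\label{lemma:regularity}
    Under \eqref{eq:H}, we have $\|z_{\bar n}\|_{(\kappa)}\le\Xi(\|\sigma_0\|_\kappa)$, where $\Xi(x)\ge x$ is an increasing function that depends only on $(d,s,\gamma,r,R)$.
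\end{lemma}
\begin{proof}
    \textbf{Summable quantities.}
    Let $\eps_n\coloneqq A^2t_n^{-(s-1/4)/(s-1)}$.
    Since $\kappa\le\gamma_0+\frac14$, $\kappa+1\ge2s$ and $s>\frac52$, hypothesis \eqref{eq:H} implies for $n<\bar n$ that
    \begin{equation}\label{eq:summable}
        \|v_n\|_\kappa+\|v_n\|_{\kappa+1}^2+\|\sigma_n\|_{\kappa+1-s}^2+\sum_{j=n}^{\bar n-1}\tau\|v_j\|_{\kappa+1-s}\lesssim\eps_n .
    \end{equation}
    By enlarging $t_0$, we make $\eps_0$, $\sum_n\tau\eps_n$ and $\max_{n<\bar n}\|\sigma_n\|_{\kappa+2-s}$ as small as we wish.
    In particular, Lemma~\ref{lemma:transport} applies to every $F_n$ with any $\bar a\in[s,\kappa]$.

    \textbf{The transported target.}
    Define backwards $\psi_{\bar n}\coloneqq\log\pi$ and $\psi_n\coloneqq\psi_{n+1}\circ F_n$.
    Lemma~\ref{lemma:transport} with $\bar a=\kappa$ gives $\|\psi_n\|_\kappa\lesssim1$.
    With $\bar a=\kappa+1-s$ and \eqref{eq:summable}, it then gives $\|\psi_n-\log\pi\|_{\kappa+1-s}\lesssim\eps_n$.
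    The function $h_n\coloneqq\log\rho_n-\psi_n$ obeys a recursion in which $f$ does not appear:
    \begin{equation}\label{eq:h}
        h_{n+1}=(h_n-\log\det\D F_n)\circ F_n^{-1}.
    \end{equation}
    We have $\sigma_n-h_n=\sigma_n-\log(1+\sigma_n)+\psi_n-\log\pi$.
    Moreover, $\|\sigma_{n+1}-\sigma_n\|_{\kappa+1-s}\lesssim\tau\|v_n\|_\kappa\|\rho_n\|_{\kappa+2-s}\lesssim\tau\eps_n$.
    By \eqref{eq:S} and \eqref{eq:summable}, it follows that
    \begin{equation}\label{eq:force}
        \|S^*(\sigma_j-h_n)\|_{\kappa+s}+\|S^*\sigma_j\|_{\kappa+s}^2\lesssim\eps_n,\qquad j\in\{n,n+1\}.
    \end{equation}

    \textbf{The energy estimate.}
    Let $M_n^2\coloneqq1+\|\Lambda^\kappa h_n\|_\pi^2+\|w_n\|_{\kappa+s}^2$ and $I_n\coloneqq\langle\Lambda^\kappa h_n,\Lambda^\kappa\dv v_n\rangle_\pi$.
    Since $H^\kappa$ is an algebra, $\|\log\det\D F_n-\tau\dv v_n\|_\kappa\lesssim\tau^2\|v_n\|_{\kappa+1}^2$.
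    Hence \eqref{eq:h}, \eqref{eq:summable} and Lemma~\ref{lemma:transport} yield
    \begin{equation}\label{eq:top1}
        \|\Lambda^\kappa h_{n+1}\|_\pi^2\le\|\Lambda^\kappa h_n\|_\pi^2-2\tau I_n+C\tau\eps_nM_n^2 .
    \end{equation}
    For the momentum, $\|v_n\|_{\kappa+s}\lesssim M_n$ by \eqref{eq:force}.
    Lemma~\ref{lemma:transport}, applied to $\KK^{-1}v_n\in H^{\kappa-s}$, gives
    \begin{equation*}
        \|v_n'\|_{\kappa+s}\le(1+C\tau\eps_n)\|v_n\|_{\kappa+s},\qquad\|v_n'-v_n\|_{\kappa+s-1}\lesssim\tau\eps_nM_n .
    \end{equation*}
    We expand the squares of $w_n=v_n-\frac\tau2S^*\sigma_n$ and $v_n'+\frac\tau2S^*\sigma_{n+1}$.
    Using \eqref{eq:force} and $\|S^*h_n\|_{\kappa+s+1}\lesssim M_n$, we obtain
    \begin{align}
        \|w_{n+1}\|_{\kappa+s}^2-\|w_n\|_{\kappa+s}^2
        &\le\tau\langle v_n,S^*\sigma_n\rangle_{\kappa+s}+\tau\langle v_n',S^*\sigma_{n+1}\rangle_{\kappa+s}+C\tau\eps_nM_n^2\notag\\
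        &\le2\tau\langle v_n,S^*h_n\rangle_{\kappa+s}+C\tau\eps_nM_n^2.\label{eq:top2}
    \end{align}
    By Lemma~\ref{lemma:commutator} and an integration by parts,
    \begin{equation*}
        \langle v_n,S^*h_n\rangle_{\kappa+s}=-\big\langle\Lambda^\kappa(\pi\nabla h_n),\Lambda^\kappa v_n\big\rangle=I_n+O(\|v_n\|_\kappa\|h_n\|_\kappa).
    \end{equation*}
    So $I_n$ cancels in the sum of \eqref{eq:top1} and \eqref{eq:top2}, and $M_{n+1}^2\le(1+C\tau\eps_n)M_n^2$.
    Therefore $M_{\bar n}\lesssim M_0\lesssim1+\|\log(1+\sigma_0)\|_\kappa$.
    The claim follows because $|\sigma_0|\le\frac12$ and $\sigma_{\bar n}=e^{h_{\bar n}}-1$.
\end{proof}

\begin{lemma}[Decay]\label{lemma:decay}
    Assume \eqref{eq:H} and $\|\sigma_n\|_\kappa\le M$ for all $n\le\bar n$.
    With $q\coloneqq\frac\kappa{s-1}$, we have
    \begin{equation*}
        \|z_{\bar n}\|_{(0)}\le C_0\big(t_0^q\|z_0\|_{(0)}+M\big)\,t_{\bar n}^{-q}
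    \end{equation*}
    for a constant $C_0\ge1$.
\end{lemma}
\begin{proof}
    Let $\omega\in(0,1)$ be a small constant, to be fixed at the end. Only $C_\omega$ depends on it.
    Since $\gamma_0-s>s-1$, we can choose $\tau_0$ and $t_0$ so that $\tau,\alpha_n\le\omega$ and $\|z_n\|_{(s)}\le\omega\alpha_n$ for $n<\bar n$.
    Fix such an $n$, drop it from the notation, and write $\EE\coloneqq\EE(z)$.

    \textbf{The nonlinear error.}
    The linear undamped step is $z^\circ=(\sigma^\circ,w^\circ)$, where $\sigma^\circ\coloneqq\sigma-\tau Sv$ and $w^\circ\coloneqq v+\frac\tau2S^*\sigma^\circ$.
    By \eqref{eq:verlet}, $\EE(z^\circ)=\EE$.
    The true state before damping is $z^+=(\sigma_{n+1},w^+)=z^\circ+(e^\sigma,e^w)$.
    With $F^\lambda\coloneqq\id+\lambda\tau v$, identity \eqref{eq:homotopy} gives
    \begin{equation*}
        \pi e^\sigma=(F_\#-I)(\pi\sigma)-\tau\int_0^1\dv\big((F_\#^\lambda-I)(\pi v)\big)\d\lambda,
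        \qquad e^w=v'-v+\tfrac\tau2S^*e^\sigma .
    \end{equation*}
    Lemma~\ref{lemma:transport} with $\bar a\in\{s,s+1\}$ and $\|v\|_{s+1}^2\le\|v\|_s\|v\|_{s+2}$ yield
    \begin{equation}\label{eq:error}
        \|e^\sigma\|_{s-1}+\|e^w\|_s\lesssim\tau\big(\|v\|_s\|\sigma\|_s+\|v\|_{s+1}^2\big)\lesssim\tau\|z\|_{(0)}\|z\|_{(s)}\lesssim\tau\omega\alpha\,\EE^{1/2}.
    \end{equation}
    We have $\EE(z_{n+1})=\EE(z^+)-(1-\beta^2)\|w^+\|_s^2$ and $\|w^+-w\|_s\lesssim\tau\EE^{1/2}$. Hence
    \begin{equation}\label{eq:energy}
        \EE(z_{n+1})\le\EE-2\tau\alpha\|w\|_s^2+C\tau\alpha\omega\,\EE .
    \end{equation}

    \textbf{The cross term.}
    For $\phi\in H^{s-1}$ with $\int\phi\pi\d x=0$, let $S^\dagger\phi$ be the solution of $Su=\phi$ with least $H^s$ norm.
    One solution is $\pi^{-1}\nabla\Delta^{-1}(\pi\phi)$, so $\|S^\dagger\phi\|_s\lesssim\|\phi\|_{s-1}$.
    Also, $S^\dagger S$ is an orthogonal projection in $H^s$.
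    Define $\Gamma(\sigma,w)\coloneqq\langle w,S^\dagger\sigma\rangle_s$.
    From $\|\sigma\|_{s-1}\le\|\sigma\|_0^{1-1/q}M^{1/q}$ and Young's inequality, we get
    \begin{equation}\label{eq:Y}
        \alpha|\Gamma(z)|\lesssim\alpha\,\EE^{1/2}\big(\|S^\dagger\sigma\|_s+\EE^{1/2}\big)\lesssim Y\coloneqq\omega\,\EE+C_\omega\alpha^{2q}M^2 .
    \end{equation}
    This bound also holds for $n=\bar n$. A direct computation gives
    \begin{equation*}
        \Gamma(z^\circ)-\Gamma(z)=\tfrac\tau2\big(\|\sigma\|_\pi^2+\|\sigma^\circ\|_\pi^2\big)-\tau\|S^\dagger Sv\|_s^2
        \ge\tau\big(\|\sigma\|_\pi^2-\|w\|_s^2\big)-C\tau^2\EE .
    \end{equation*}
    Next, $\Gamma(z^+)-\Gamma(z^\circ)=\langle w^\circ,S^\dagger e^\sigma\rangle_s+\langle e^w,S^\dagger\sigma_{n+1}\rangle_s$, and $\|S^\dagger\sigma_{n+1}\|_s\lesssim\|S^\dagger\sigma\|_s+\EE^{1/2}$.
    So \eqref{eq:error} and \eqref{eq:Y} show that this difference is $O(\tau Y)$ and that $\alpha|\Gamma(z^+)|\lesssim Y$.
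    Since $\Gamma(z_{n+1})=\beta\,\Gamma(z^+)$ and $\alpha_{n+1}\beta=\alpha(1+O(\tau\alpha))$, we conclude that
    \begin{equation}\label{eq:cross}
        \alpha_{n+1}\Gamma(z_{n+1})\ge\alpha\Gamma(z)+\tau\alpha\big(\|\sigma\|_\pi^2-\|w\|_s^2\big)-C\tau\alpha Y .
    \end{equation}

    \textbf{The Lyapunov function.}
    Let $V_n\coloneqq\EE(z_n)-\alpha_n\Gamma(z_n)$.
    By \eqref{eq:energy} and \eqref{eq:cross}, $V_{n+1}\le V_n-\tau\alpha\EE+C\tau\alpha Y$.
    By \eqref{eq:Y}, $|V_n-\EE|\lesssim Y$.
    Fix $r'\in(\frac{2\gamma}{s-1},r)$. For small enough $\omega$, these two bounds give
    \begin{equation*}
        V_{n+1}\le(1-\tau r'/t_n)V_n+C\tau\,t_n^{-1-2q}M^2 .
    \end{equation*}
    We have $r'>2q$ and $t_{n+1}^{-2q}\ge(1-2q\tau/t_n)\,t_n^{-2q}$.
    Induction therefore yields $V_n\le(t_0^{2q}|V_0|+CM^2)\,t_n^{-2q}$.
    Applying \eqref{eq:Y} at $n=0$ and $n=\bar n$ finishes the proof.
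\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
    Set $A\coloneqq C_0(1+\Xi(1))$.
    Choose $t_0$ as the two lemmas require for this $A$, and let $\eps_*\coloneqq t_0^{-\gamma_0/(s-1)}$.
    Then \eqref{eq:H} holds for $\bar n=1$.
    Suppose that it holds for some $\bar n$.
    With $\kappa=\gamma_0$, Lemma~\ref{lemma:regularity} gives $\|z_n\|_{(\gamma_0)}\le\Xi(1)$ for all $n\le\bar n$.
    Lemma~\ref{lemma:decay} then gives $\|z_{\bar n}\|_{(0)}\le A\,t_{\bar n}^{-\gamma_0/(s-1)}$.
    By interpolation, \eqref{eq:H} holds for $\bar n+1$, and hence for all $\bar n$.
    In particular, $\|z_n\|_{(0)}\le1$ for all $n$.

    Now apply both lemmas with $\kappa=\gamma$ and interpolate.
    This proves the first bound in \eqref{eq:local}.
    The second follows from $\KL(\rho_n\mid\pi)\le\|\sigma_n\|_\pi^2$.

    It remains to treat the flow.
    As $K\in C^4$ and $f\in C^2$, the right-hand side of \eqref{eq:lagrangian} is Lipschitz on bounded sets in the supremum norm.
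    So there is a unique maximal solution.
    The proof of Lemma~\ref{lemma:particles} also applies with sums replaced by integrals against $\rho_0$.
    Expanding Steps 1--4 shows that \eqref{eq:scheme} is an Euler step for \eqref{eq:lagrangian} up to $O(\tau^2)$, uniformly on bounded sets.
    Hence it converges to the solution as $\tau\to0$, on compact subintervals of the interval of existence.
    The bounds \eqref{eq:local} pass to the limit by weak lower semicontinuity.
    They bound $v_t$ in $C^2$, so the linear equation for $P_t$ cannot blow up.
    The solution is thus global, and Lemma~\ref{lemma:lagrangian} concludes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{proof:main}

We treat the low frequencies of the sampling error as a perturbation of the initial density, and the high frequencies as a perturbation of the force.
The next lemma shows that neither is amplified.

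\begin{lemma}[Stability]\label{lemma:stability}
    Let $\bar t\ge t_0\ge1$ and $L>0$.
    Let $(\rho_n,w_n)$ be a mean-field run with arbitrary $\beta_n\in[0,1]$, such that $\|z_n\|_{(0)}\le1$ and $\|z_n\|_{(a)}\le A\,t_n^{-(\gamma-a)/(s-1)}$ for $0\le a\le s$.
    Let $(\hat\rho_n,\hat w_n)$ follow \eqref{eq:scheme} with the same $\beta_n$, from a possibly signed $\hat\rho_0\in L^2$ and $\hat w_0=0$, but with an error $e$ added to $g$ in each kick.
    Assume that
    \begin{equation}\label{eq:admissible}
        \|\hat\rho_0-\rho_0\|_0\le\delta\qquad\text{and}\qquad\bar t\,\|e\|_s+\|e\|_{s+1}\le\delta,
    \end{equation}
    the latter for every kick whose preceding drifts satisfy $\sum_j\tau\|\hat v_j-v_j\|_s\le L$.
    If $\delta\le c\min\{\bar t^{-2},L/\bar t\}$, then for $t_n\le\bar t$ the maps $\hat F_0,\dots,\hat F_{n-1}$ satisfy the hypothesis of Lemma~\ref{lemma:transport} with $\bar a=s$, and
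    \begin{equation*}
        \|\hat\rho_n-\rho_n\|_0\le C\delta,\qquad\sum_{j<n}\tau\|\hat v_j-v_j\|_s\le L .
    \end{equation*}
    Here and in the proof, the constants also depend on $A$.
\end{lemma}
\begin{proof}
    A tilde denotes the difference of the two runs, as in $\tilde\sigma_n\coloneqq(\hat\rho_n-\rho_n)/\pi$.
    Let $U_n\coloneqq\EE(\tilde z_n)^{1/2}$ and $B_n\coloneqq\|\tilde w_n\|_{s+1}$.
    We prove $U_n\le C_1\delta$ by induction, for a large constant $C_1$.
    Assume this up to index $n$, with $t_{n+1}\le\bar t$, and take $c$ small in terms of $C_1$.
    Then, successively for $j\le n$, we have $\|\tilde v_j\|_s\lesssim U_j+\delta\le\bar t^{-2}$ and $\sum_{i\le j}\tau\|\tilde v_i\|_s\le L$, and both errors of step $j$ satisfy \eqref{eq:admissible}.
    Consequently,
    \begin{equation}\label{eq:b}
        \|v_j\|_s+\|\hat v_j\|_s\lesssim b_j\coloneqq\|z_j\|_{(0)}+\bar t^{-2}\le2,
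        \qquad
        \sum_{j\le n}\tau\big(t_jb_j+\|z_j\|_{(s)}\big)\lesssim1,
    \end{equation}
    where the sum is bounded because $\gamma\ge2s$.
    The first bound does not involve $A$, so Lemma~\ref{lemma:transport} applies with $\bar a=s$ if $\tau_0$ is small.
    No constant in \eqref{eq:b} or below depends on $C_1$.
    Fix $j\le n$, drop it from the notation, and set $Z\coloneqq bB+(b+\|z\|_{(s)})(U+\delta)$.

    \textbf{Momentum.}
    By \eqref{eq:S}, $\|\tilde v\|_{s+1}\le B+C\tau(U+\delta)$.
    With $G\coloneqq\hat F\circ F^{-1}=\id+\tau\tilde v\circ F^{-1}$, we have
    \begin{equation*}
        \KK^{-1}\tilde v'=\hat F_*\KK^{-1}\tilde v+(G_*-I)F_*\KK^{-1}v .
    \end{equation*}
    The last term has $H^{1-s}$ norm $O(\tau\|\tilde v\|_s\|v\|_{s+2})$.
    Applying both bounds of Lemma~\ref{lemma:transport}(2) to the first term gives
    \begin{equation}\label{eq:B}
        B_{j+1}\le(1+C\tau b)B+C\tau(U+U_{j+1}+\delta),\qquad\|\tilde v'-\tilde v\|_s\lesssim\tau Z .
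    \end{equation}

    \textbf{Density.}
    Let $\phi\coloneqq\pi^{-1}\hat F_\#(\pi\tilde\sigma)$, so that $\pi\tilde\sigma_{j+1}=\pi\phi+\hat F_\#\rho-F_\#\rho$.
    We use \eqref{eq:homotopy} and $\rho=\pi+\pi\sigma$ to get
    \begin{equation}\label{eq:density}
        \|\tilde\sigma_{j+1}+\tau S\tilde v-\phi\|_0\lesssim\tau(\|\sigma\|_s+b)\|\tilde v\|_s\lesssim\tau Z .
    \end{equation}
    A change of variables gives $\|\phi\|_\pi\le(1+C\tau b)\|\tilde\sigma\|_\pi$. Furthermore,
    \begin{equation*}
        |\langle\phi-\tilde\sigma,S\tilde v\rangle_\pi|\le\|(\hat F_\#-I)(\pi\tilde\sigma)\|_{-1}\|S\tilde v\|_1\lesssim\tau b\,\|\tilde\sigma\|_0\|\tilde v\|_s .
    \end{equation*}
    Hence $Q(\phi,\tilde v)\le(1+C\tau b)\,Q(\tilde\sigma,\tilde v)$.

    \textbf{Conclusion.}
    We combine this with \eqref{eq:verlet}, \eqref{eq:admissible}, \eqref{eq:B} and \eqref{eq:density}:
    \begin{equation*}
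        U_{j+1}\le Q(\tilde\sigma_{j+1}+\tau S\tilde v',\tilde v')^{1/2}+\frac{\tau\delta}{\bar t}
        \le Q(\phi,\tilde v)^{1/2}+C\tau Z+\frac{\tau\delta}{\bar t}
        \le U+C\tau Z+\frac{2\tau\delta}{\bar t}.
    \end{equation*}
    Let $W_j\coloneqq\delta+\max_{i\le j}U_i$.
    Since $B_0=0$, \eqref{eq:b} and \eqref{eq:B} give $B_j\lesssim t_jW_j$.
    Summing the last display yields
    \begin{equation*}
        W_{j+1}\lesssim\delta+\sum_{i\le j}\tau\big(t_ib_i+\|z_i\|_{(s)}\big)W_i .
    \end{equation*}
    By \eqref{eq:b} and the discrete Gr\"onwall lemma, $W_{n+1}\le C\delta$ with $C$ independent of $C_1$.
    Taking $C_1\ge C$ closes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
    1. Let $\pi_j\propto e^{-jf/J}$. Then $\|\pi_{j-1}/\pi_j-1\|_\gamma\lesssim1/J$, and we fix $J$ so that this norm is at most $\eps_*/2$.
    Theorem~\ref{thm:local} applies to the first stage.
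    Suppose that it applies to stage $j<J$, with a constant independent of $f$ and $\tau$.
    Then the output $\rho$ of this stage satisfies $\|\rho/\pi_j-1\|_\gamma\lesssim1$ and $\|\rho/\pi_j-1\|_{\gamma_0}\lesssim(t^{(j)})^{-1/(4s-4)}$.
    Since
    \begin{equation*}
        \frac\rho{\pi_{j+1}}-1=\Big(\frac{\pi_j}{\pi_{j+1}}-1\Big)+\frac{\pi_j}{\pi_{j+1}}\Big(\frac\rho{\pi_j}-1\Big),
    \end{equation*}
    the theorem applies to stage $j+1$ if $t^{(j)}$ is a large enough constant.
    Its conclusion for stage $J$ is the claim.

    2. Let $\bar t\coloneqq t_n+1+\sum_jt^{(j)}\lesssim t_n$ and $k\coloneqq\bar t^{1/(s-1)}$.
    Split the initial empirical measure as $\mu_0=1+\chi+\nu$, where $\chi$ contains the frequencies $0<|\xi|\le k$ and $\nu$ those with $|\xi|>k$.
    Set
    \begin{equation*}
        \delta_0\coloneqq\|\chi\|_0+\bar t\,\|\nu\|_{1-s}+\|\nu\|_{2-s}.
    \end{equation*}
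    Every Fourier coefficient of $\mu_0$ with $\xi\ne0$ has second moment $1/N$.
    As $2s-4>d$, we get $\mathbb E[\delta_0^2]\lesssim k^d/N$.
    By Markov's inequality, $\delta_0^2\lesssim k^d/(\eta N)$ with probability at least $1-\eta$.
    We work on this event. There, $\delta_0\bar t^2$ is as small as we wish if the constant $c$ in the theorem is small.

    Let $T$ be the composition of the particle maps applied so far.
    The current empirical measure is $\hat\rho+T_\#\nu$, where $\hat\rho\coloneqq T_\#(1+\chi)$.
    Since $g$ is linear, $\hat\rho$ follows \eqref{eq:scheme} with the errors $e=g(T_\#\nu)$.
    They satisfy $\|e\|_{s+i}\lesssim\|T_\#\nu\|_{i+1-s}$ for $i\in\{0,1\}$.
    While $\sum\tau\|\hat v\|_s\lesssim1$, Lemma~\ref{lemma:transport} bounds $T_\#$ on $H^{1-s}$, $H^{2-s}$ and $L^2$, and so $\bar t\|e\|_s+\|e\|_{s+1}\lesssim\delta_0$.
    The mean-field run from part 1 has $\sum\tau\|v\|_s\lesssim1$ in each stage.
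    We can therefore apply Lemma~\ref{lemma:stability} to the $J$ stages in turn, with $L=1$ and $\delta$ a constant multiple of $\delta_0$.

    After $n$ steps of the last stage, this gives $\|\hat\rho_n-\rho_n\|_0\lesssim\delta_0$ and $\|(T_n)_\#\chi\|_0\lesssim\delta_0$. Hence
    \begin{equation*}
        \|(T_n)_\#1-\pi\|_0\le\|(T_n)_\#\chi\|_0+\|\hat\rho_n-\rho_n\|_0+\|\rho_n-\pi\|_0\lesssim\delta_0+t_n^{-\frac\gamma{s-1}} .
    \end{equation*}
    Since $\KL(\rho\mid\pi)\lesssim\|\rho-\pi\|_0^2$, this proves \eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{proof:lower}

\begin{proof}
    For a large integer $k$, let $f(x)\coloneqq b\cos(kx_1)$ with $b\coloneqq c_0k^{-\gamma}$.
    We choose $c_0\in(0,1]$ so that $\|f\|_\gamma\le R$ for all $k$.
    Let $\ell_n\coloneqq\sum_{j<n}\tau\|v_j\|_s$ and $L\coloneqq c_1bk^{s-1}$ with a small $c_1>0$.

    \textbf{Short paths miss the target.}
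    Suppose that $\ell_n\le L$.
    From $\rho_{j+1}-1=(F_j)_\#(\rho_j-1)+((F_j)_\#-I)1$ and Lemma~\ref{lemma:transport}, we get $\|\rho_n-1\|_{s-1}\lesssim L$.
    Thus $|\int\cos(kx_1)\rho_n\d x|\lesssim k^{1-s}L=c_1b$.
    On the other hand, $|\int\cos(kx_1)e^{-f}\d x|\ge b/2$ and $\int e^{-f}\d x\le 3$.
    For small $c_1$, Pinsker's inequality gives
    \begin{equation}\label{eq:miss}
        \KL(\rho_n\mid\pi)\gtrsim b^2\gtrsim k^{-2\gamma}.
    \end{equation}

    \textbf{The force is weak.}
    We view the run as a run for the potential $0$, with direction $g_0(\rho)\coloneqq-\KK\nabla\rho$ and errors $e=-\lambda\KK(\rho_n\nabla f)$.
    If $\ell_n\le L$, then for $i\in\{0,1\}$,
    \begin{equation}\label{eq:weak}
        \|e\|_{s+i}\le\|\nabla f\|_{i-s}+bk\|\rho_n-1\|_0\lesssim bk^{i+1-s}+b^2k^s\lesssim bk^{i+1-s}.
    \end{equation}

    1. Let $\bar t\coloneqq c_2k^{s-1}$ with a small $c_2>0$.
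    Take the smallest $k$ with $\bar t\ge t+1$ and $k^{2-s}\le c_2$.
    We apply Lemma~\ref{lemma:stability} with $t_0=1$ and the stationary reference run $(1,0)$.
    By \eqref{eq:weak}, condition \eqref{eq:admissible} holds with $\delta=Cc_2b$.
    Moreover, $\delta\bar t^2\lesssim c_2^3$ and $\delta\bar t/L\lesssim c_2^2/c_1$, so the lemma applies for small $c_2$.
    It gives $\ell_n\le L$ whenever $n\tau\le t$.
    Since $k\lesssim t^{1/(s-1)}$, the claim follows from \eqref{eq:miss}.

    2. Now $F_j=\id+hu_j$, where $h\coloneqq\tau^2/2$ and $u_j\coloneqq g_0(\rho_j)+e_j$. We always have $\|u_j\|_s\lesssim1$.
    Since $\langle g_0(\rho),u\rangle_s=\int\rho\dv u\d x$, we get for small $\tau_0$ that
    \begin{align*}
        \KL(\rho_{j+1}\mid1)-\KL(\rho_j\mid1)
        &=-\int\rho_j\log\det\D F_j\d x\\
        &\le-h\langle u_j-e_j,u_j\rangle_s+Ch^2\|u_j\|_s^2
        \le-\tfrac h4\|u_j\|_s^2+\tfrac h2\|e_j\|_s^2 .
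    \end{align*}
    Because $\KL(\rho_0\mid1)=0$, summing gives $\sum_{j<n}\|u_j\|_s^2\le2\sum_{j<n}\|e_j\|_s^2$.
    If $\ell_{n-1}\le L$, then \eqref{eq:weak} and the Cauchy-Schwarz inequality give $\ell_n\lesssim nh\,bk^{1-s}$.
    By induction, $\ell_n\le L$ as long as $nh\le c_3k^{2s-2}$ for a small $c_3>0$.
    Take the smallest $k$ with $c_3k^{2s-2}\ge t$ and apply \eqref{eq:miss}.
\end{proof}

\end{appendices}
\end{document}
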